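# Admissibility of the excursion set predicted by intrinsic Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract** — A Gaussian process with a Matérn covariance and an unknown polynomial mean is observed at $n$ points, and its excursion set is estimated by that of the intrinsic Kriging predictor. The error is the expected volume of the symmetric difference. The first part of this paper shows that this estimator cannot be uniformly improved when the mean has at most three coefficients. Nor can it be improved, whatever the number of coefficients, when volumes are computed on a Monte Carlo sample. The second part deals with volumes defined by a positive density and means with at least four coefficients. It constructs an estimator whose error is strictly smaller for every value of the mean. Excursion sets thus exhibit a Stein phenomenon, which starts in dimension four instead of three.

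## 1 Introduction

We consider the estimation of the excursion set $A_u(\xi):=\{x\in\mathbb X:\xi(x)\ge u\}$ of a Gaussian process $\xi$ from its values at $x_1,\dots,x_n$. The covariance is known. The mean is a polynomial of degree at most $l$ in $d$ variables, with an unknown vector $b$ of $q=\binom{l+d}{d}$ coefficients. The risk of an estimator $A$ is
$$R(b,A):=\mathrm E_b\,|A\,\triangle\,A_u(\xi)|,\tag{1}$$
where $|\cdot|$ is the volume under a probability measure $\mu$ on $\mathbb X$.

Vazquez and Piera Martínez (2006) use $A_u(\xi_n)$, where $\xi_n$ is the intrinsic Kriging predictor (Matheron, 1973), and their convergence theorem is a bound on the integrand of (1). In its proof they point out that, because the mean is unknown, $\xi-\xi_n$ is not orthogonal to $\xi_n$. Can this correlation be used to lower (1) for all $b$ at once? In other words, is $A_u(\xi_n)$ *admissible*? An estimator is admissible if no other has a risk that is nowhere larger and somewhere smaller.

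Later work on excursion sets has studied Bayes estimators and sequential designs (Bect et al., 2012, 2019), and the minimization of (1) within a class of linear predictors (Das et al., 2021). Admissibility has been studied for squared prediction error, where the phenomenon of Stein (1956) makes it possible to improve on Kriging from $q=3$ onwards (see Gotway and Cressie, 1993). The threshold three holds for many translation-invariant losses (Brown, 1966), but other losses can move it (Brown, 1980). Inadmissibility also occurs for finite sums of 0–1 losses (Cohen and Sackrowitz, 2005). These results do not cover (1), which integrates a continuum of 0–1 losses and is not invariant in $b$. We know of no earlier answer to the question.

We shall prove the following. For every Matérn covariance, every dimension $d$, every unisolvent design with $n>q$, and every $\mu$ with a positive continuous density,
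$$A_u(\xi_n)\ \text{is admissible}\iff q\le3.$$
Section 2 establishes admissibility, and shows that it holds for all $q$ when $\mu$ is replaced by a Monte Carlo sample. Section 3 constructs a better estimator for $q\ge4$. Section 4 gives examples.

## 2 Admissibility of the Kriging excursion set

Throughout, $\mathbb X\subset\mathbb R^d$ is open and connected. The points $x_i\in\mathbb X$ are fixed, distinct and unisolvent: no nonzero polynomial of degree at most $l$ vanishes at all of them. The measure $\mu$ is carried by $\mathbb X^\circ:=\mathbb X\setminus\{x_1,\dots,x_n\}$. In a suitable unit of length, the covariance $k$ has Fourier transform proportional to $(1+\|\cdot\|^2)^{-\nu}$, with $\nu>d/2$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Kriging with an unknown mean

Write the mean as $b\cdot p(x)$, where $p$ is a basis of the polynomials of degree at most $l$. Let $Z=(\xi(x_i))_i$, $K=(k(x_i-x_j))_{ij}$ and $k_x=(k(x-x_i))_i$, and let $P$ be the $q\times n$ matrix with columns $p(x_i)$. Choose the basis so that $PK^{-1}P^{\mathsf T}=I$. Since $u$ can be absorbed in the mean, we take $u=0$ and write $A_0:=A_0(\xi_n)$.

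The statistic $\beta:=PK^{-1}Z$ has law $\mathcal N(b,I)$. The residual $W:=Z-P^{\mathsf T}\beta$ is centered Gaussian, independent of $\beta$, with a law free of $b$. Set
$$r(x):=k_x^{\mathsf T}K^{-1}W,\qquad g(x):=p(x)-PK^{-1}k_x,\qquad s(x)^2:=k(0)-k_x^{\mathsf T}K^{-1}k_x.$$
On $\mathbb X^\circ$ these functions are analytic and $s>0$. The Kriging predictor and its error variance are
$$\xi_n(x)=\beta\cdot p(x)+r(x),\qquad\sigma(x)^2=s(x)^2+\|g(x)\|^2.$$
Given $Z$, the variable $\xi(x)$ has mean $\xi_n(x)+g(x)\cdot(b-\beta)$ and variance $s(x)^2$. Let $\Phi$ be the standard Gaussian distribution function and $H:=2\Phi-1$. Conditioning on $Z$ gives
$$R(b,A_0)-R(b,A)=\mathrm E_b\int(\mathbf 1_A-\mathbf 1_{A_0})\,H\Big(\frac{\xi_n+g\cdot(b-\beta)}{s}\Big)\,d\mu.\tag{2}$$
For a randomized estimator, $\mathbf 1_A$ is replaced by a function with values in $[0,1]$. Below, $Y$ is a standard Gaussian vector of $\mathbb R^q$, independent of $W$, and $\varphi$ is its density.

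### 2.2 Comparison with Bayes estimators

We use the method of Blyth (1951). For an integrable function $\Pi\ge0$ on $\mathbb R^q$, define
$$M_x:=\int\Pi(\beta+y)\,H\Big(\frac{\xi_n(x)+g(x)\cdot y}{s(x)}\Big)\varphi(y)\,dy,\qquad \Delta_x(\Pi):=\mathrm E_W\int\big[-\operatorname{sgn}(\xi_n(x))M_x\big]_+d\beta,$$
with $\operatorname{sgn}0=1$.

**Lemma 1.** *If $\Pi\to1$ pointwise and $\int\Delta_x(\Pi)\,d\mu\to0$ along some sequence, then $A_0$ is admissible.*

*Proof.* By Fubini's theorem, the integral of (2) against $\Pi(b)\,db$ is at most $\int\Delta_x(\Pi)\,d\mu$. If (2) is nonnegative for all $b$, Fatou's lemma shows that it vanishes almost everywhere. It is continuous in $b$, so it vanishes everywhere. ∎

#### 2.2.1 Means with few coefficients

**Theorem 1.** *If $q\le3$, then $A_u(\xi_n)$ is admissible for every $\mu$.*

*Proof.* Write $\langle b\rangle=(1+\|b\|^2)^{1/2}$. For small $\varepsilon>0$, let $\delta=\varepsilon^{1/\varepsilon}$ and
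$$\Pi(b)=\langle b\rangle^{-\varepsilon}e^{-\delta\langle b\rangle},\qquad\eta(b)=\varepsilon/\langle b\rangle+\delta.$$
Since $\|\nabla\log\Pi\|\le\eta\le1$ and $\eta(\beta+y)\le(1+\|y\|)\eta(\beta)$,
$$|\Pi(\beta+y)-\Pi(\beta)|\le\Pi(\beta)\eta(\beta)(1+\|y\|)^2e^{\|y\|}.\tag{3}$$
Regard $\Pi$ and $\eta$ also as radial functions on $\mathbb R^j$. For $j\le2$,
$$I_j:=\int_{\mathbb R^j}\Pi\eta^2\le C(\varepsilon+\delta^\varepsilon)=2C\varepsilon.\tag{4}$$

Fix $x$. We have $\mathrm E\,H((t+g\cdot Y)/s)=H(t/\sigma)$, and $H(v)\ge H(1)\min(v,1)$ for $v\ge0$. For small $\varepsilon$, (3) therefore yields
$$[-\operatorname{sgn}(\xi_n)M_x]_+\le\Pi(\beta)\big[C\eta(\beta)-H(|\xi_n|/\sigma)\big]_+\le C\,\Pi(\beta)\eta(\beta)\,\mathbf 1_{|\beta\cdot p+r|\le C\sigma\eta(\beta)}.$$
Bound $\Pi$ and $\eta$ by their values at the projection of $\beta$ onto $p(x)^\perp$, and integrate first in the direction of $p(x)$. This gives
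$$\Delta_x(\Pi)\le C\,\frac{\sigma(x)}{\|p(x)\|}\,I_{q-1}.$$
The ratio is bounded, because $\sigma\le\|p\|+C$ and $\|p\|\ge c$. Let $\varepsilon\to0$ and apply (4) and Lemma 1. ∎

Informally, a decision at $x$ is in doubt only when $\beta$ is close to a hyperplane, and this removes one dimension. For the volume of the set, a second dimension can be removed. Consider the estimator $\widehat{\mathcal P}:=\int\Phi(\xi_n/\sigma)\,d\mu$ of Bect et al. (2012).

**Proposition 1.** *Under squared error, $\widehat{\mathcal P}$ is an admissible estimator of $|A_u(\xi)|$ if $q\le3$. It is also admissible for $d=3$, $l=1$ (so that $q=4$) if $\mu$ has a bounded density with bounded support.*

*Proof.* Let $\mathcal P(y)=\int\Phi((\xi_n+g\cdot y)/s)\,d\mu$, so that $\mathrm E_Y\mathcal P(Y)=\widehat{\mathcal P}$. It suffices to consider nonrandomized competitors $\widehat{\mathcal P}+J$ with values in $[0,1]$. Such a competitor lowers the risk by $\mathrm E_b[2J(\mathcal P(b-\beta)-\widehat{\mathcal P})-J^2]$. Maximizing over $J$, the integral of this gain against the above $\Pi$ is at most
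$$\mathrm E_W\int\frac{\operatorname{cov}_Y[\Pi(\beta+Y),\mathcal P(Y)]^2}{\mathrm E_Y\Pi(\beta+Y)}\,d\beta\le C\,\mathrm E_W\int\Pi\eta^2\Big(\int e^{-\xi_n^2/4\sigma^2}d\mu\Big)^2d\beta.$$
Here we used (3), the bound $\mathrm E_Y\Pi(\beta+Y)\ge c\,\Pi(\beta)$, and the fact that a $[0,1]$-valued variable with mean $\Phi(v)$ has variance at most $e^{-v^2/2}$.

Expand the square as an integral over pairs $(x,x')$. If $q\le3$, bound one exponential by $1$ and integrate as before to obtain $CI_{q-1}$. If $d=3$ and $l=1$, integrate first over the plane spanned by $p(x)$ and $p(x')$ to obtain
$$CI_2\iint\frac{\sigma(x)\sigma(x')}{\|p(x)\wedge p(x')\|}\,d\mu\,d\mu\le CI_2\iint\frac{d\mu\,d\mu}{\|x-x'\|}\le CI_2.$$
Conclude by (4), as in Lemma 1. ∎

#### 2.2.2 Monte Carlo volumes

The algorithm of Vazquez and Piera Martínez replaces $\mu$ by the empirical measure of a sample. We show that this replacement always makes $A_u(\xi_n)$ admissible.

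Consider finitely many pairs $(p_j,g_j)$, each made of a linear form and a vector of a Euclidean space $E$. Put $J(\theta)=\{j:p_j(\theta)=0\}$. Call $S\subset E$ *adapted* if every $\theta\in E$ is the center of a ball in which $\mathbf 1_S$ is constant along the segments parallel to $g_j$, for each $j\in J(\theta)$.

**Lemma 2.** *Assume that for every $\theta\ne0$, all principal minors of $(p_i(g_j))_{i,j\in J(\theta)}$ are nonzero. Then $0$ has a bounded open adapted neighborhood.*

*Proof.* We use induction on $\dim E$, the case of dimension zero being trivial. Let $\theta$ be a unit vector and $J=J(\theta)$. Then $E=E'\oplus E''$, where $E'=\bigcap_{j\in J}\ker p_j$ contains $\theta$ and $E''=\operatorname{span}(g_j,j\in J)$. By induction, $0$ has a bounded open neighborhood $S''\subset E''$ adapted to the pairs indexed by $J$.

Let $B'$ be the open unit ball of $E'$. For small $\varepsilon$, the closure of $\theta+\varepsilon(B'+S'')$ misses $\ker p_j$ for all $j\notin J$, so this open set is adapted. Cover the unit sphere by finitely many such sets, and let $S$ be their union with the open unit ball. The closed unit ball is interior to $S$. Outside that ball, $S$ coincides with a finite union of adapted sets. Hence $S$ is adapted. ∎

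**Theorem 2.** *Let $\mu$ be the empirical measure of finitely many independent points $y_j$ drawn from a density on $\mathbb X$. For almost every sample, $A_u(\xi_n)$ is admissible, whatever the value of $q$.*

*Proof.* By Lemma 6 in the Appendix, almost surely $\det(p(y_i)\cdot g(y_j))_{i,j\in J}\ne0$ whenever $\#J\le q$. In particular, any $q$ of the $p(y_j)$ are independent, so $\#J(\theta)<q$ for $\theta\ne0$. Let $S$ be given by Lemma 2 for the pairs $(p(y_j),g(y_j))$, and take $\Pi=\mathbf 1_{TS}$ with $T\to\infty$.

Fix $x=y_j$. By compactness, there is $\eta>0$ such that $\mathbf 1_S$ is constant along $g$ in every ball of radius $2\eta$ centered on $p^\perp$. We distinguish two cases in the integral defining $M_x$.

If $|\beta\cdot p|\le\eta T\|p\|$, then on $\|y\|<\eta T$ the function $\Pi(\beta+y)$ is invariant under reflection of $y$ in $g^\perp$. Since $H((t+v)/s)+H((t-v)/s)$ has the sign of $t$, this ball contributes nonnegatively to $\operatorname{sgn}(\xi_n)M_x$.

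If $|\beta\cdot p|>\eta T\|p\|$, then $\xi_n+g\cdot y$ has the sign of $\xi_n$ unless $|r|+|g\cdot y|\ge\eta T\|p\|$.

Integrating over $\beta$ and $W$, we obtain
$$\Delta_x(\Pi)\le T^q\operatorname{Leb}(S)\Big(\mathsf P\{\|Y\|\ge\eta T\}+\mathsf P\{|r|+|g\cdot Y|\ge\eta T\|p\|\}\Big)\to0,$$
and Lemma 1 applies. ∎

## 3 Risk reduction

In this section $\mu$ has a positive continuous density on $\mathbb X$, $q\ge4$, and $n>q$ if $d=1$.

### 3.1 Moving the boundary

We shall move the boundary of $A_0$ near a few points. Put $m=q$ if $d\ge2$, and $m=q-1$ if $d=1$. Let $\theta\in\mathbb R^q$ be a unit vector. Let $a_1,\dots,a_m\in\mathbb X^\circ$ be zeros of $\theta\cdot p$ at which its gradient is nonzero, with unit directions $e_j$.

For $z$ in a conic neighborhood of $\theta$, denote by $a_j(z)$ the zero of $z\cdot p$ near $a_j$ on the line $a_j+\mathbb Re_j$. If $d=1$, we use one more point $a_q\in\mathbb X^\circ$ and set $a_q(z)=a_q$. The vector fields
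$$\Gamma_j(z):=(g/s)(a_j(z)),\qquad V_j(z):=(g/\sigma)(a_j(z))$$
are smooth and homogeneous of degree zero. Gaussian integration by parts gives
$$\mathrm E[Y\,H(\Gamma_j\cdot Y)]=\sqrt{2/\pi}\;V_j.\tag{5}$$

**Lemma 3.** *One can choose $\theta$ and distinct points $a_1,\dots,a_q$ so that, at $z=\theta$:*

*(a) $V_1,\dots,V_q$ form a basis of $\mathbb R^q$;*

*(b) $z,V_1,\dots,V_m$ span $\mathbb R^q$;*

*(c) the $V_j$ and the Lie brackets $[V_i,V_j]$, for $i,j\le m$, span $\mathbb R^q$.*

*If $d=1$, one can also require $\operatorname{var}r(a_q)>0$.*

*Proof.* See the Appendix. ∎

The idea, stated informally, is the following. Adding a small volume $F_j(\beta)$ to $A_0$ near each $a_j(\beta)$ gains about $-\sqrt{2/\pi}\operatorname{div}\sum F_jV_j$. It costs about $\|\beta\|\sum F_j^2$, because $\xi_n$ has a slope of order $\|\beta\|$. This suggests a field of order $\|\beta\|^{-2}$, and $\operatorname{div}(\beta/\|\beta\|^3)=(q-3)/\|\beta\|^3$. The link between inadmissibility and such differential inequalities is classical (see Brown, 1971).

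Two difficulties are specific to our problem. The field must be supported in a narrow cone, while the gain must be positive even for $b$ far outside that cone. Also, for $d=1$ there are too few zeros to provide all directions, so we use brackets as in Hörmander (1967).

Fix disjoint compact cylinders $B_j\subset\mathbb X^\circ$, $j\le m$, centered at $a_j$ with axis $e_j$, on which $\partial_{e_j}(\theta\cdot p)>0$. If $d=1$, they are to avoid $a_q$. Write $z=z_1\theta+z'$ with $z'\perp\theta$, and let $\mathcal C=\{z\ne0:\|z'\|\le\rho z_1\}$. Take $\rho\le1$ so small that for all $z\in\mathcal C$, properties (a)–(c) hold and, for $j\le m$, $a_j(z)$ is interior to $B_j$ and $\partial_{e_j}(z\cdot p)\ge c\|z\|$ on $B_j$. Define
$$\omega(z)=z_1^2-\frac{\|z'\|^2}{\rho^2}-1,\qquad\Omega=\{z\in\mathcal C:\omega>0\},\qquad w=\frac{\omega}{\|z\|^2},\qquad N=-\frac{\nabla\omega}{2\|z\|}.$$
The set $\Omega$ is convex, $\sqrt\omega$ is concave on $\overline\Omega$, and $\|z\|\ge1$ there. The field $N$ is homogeneous of degree zero and is an outer normal on $\partial\Omega$. It satisfies $\|N\|\ge1$ and $N\cdot z/\|z\|=-w-\|z\|^{-2}$.

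By (b) and compactness, $\sum_{j\le m}(V_j\cdot N)^2\ge c$ when $w$ is small and $\|z\|\ge L$, for some $L$. Put $\chi_j=1$ for $j\le m$. If $d=1$, let $\chi_q\ge0$ be smooth, compactly supported, and equal to $1$ on $\|z\|\le L$. By (a),
$$Q:=\sum_{j=1}^q\chi_j(V_j\cdot N)^2\ge c\qquad\text{on }\overline\Omega,\text{ for }w\text{ small}.\tag{6}$$

Say that a smooth function $f$ on $\overline\Omega$ has *order* $\lambda$ if its derivatives of each order $i\ge0$ are $O(\|z\|^{\lambda-i})$.

**Lemma 4.** *There are functions $F_1,\dots,F_q$ of order $-2$ and a number $w_1>0$ such that*
$$-\operatorname{div}\sum_jF_jV_j\ge c\|z\|^{-3}\quad\text{on }\Omega,\tag{7}$$
$$F_j=\omega\,\|z\|^{-4}\chi_j\,V_j\cdot N\quad\text{where }w<w_1.\tag{8}$$
*If $d=1$, $F_q$ has bounded support.*

*Proof.* Let $F_j^0$ be the right-hand side of (8), on all of $\overline\Omega$. Then
$$-\operatorname{div}\sum F_j^0V_j=\|z\|^{-3}\big(2Q+O(w)\big).$$
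This is at least $-C\|z\|^{-3}$ everywhere. By (6), it is at least $c\|z\|^{-3}$ where $w\le2w_1$, if $w_1$ is small.

Let $\kappa$ be smooth and nondecreasing, equal to $0$ below $w_1$ and to $1$ above $2w_1$. Set $U=-\kappa(w)z/\|z\|^3$. Since $z\cdot\nabla w=2\|z\|^{-2}>0$,
$$-\operatorname{div}U\ge(q-3)\,\kappa(w)\,\|z\|^{-3}.$$
By (c) and homogeneity, $U=\sum f_jV_j+\sum f_{ij}[V_i,V_j]$, with $i,j\le m$. The coefficients have orders $-2$ and $-1$ respectively, and vanish where $w<w_1$. For any smooth $f$, integration against a test function shows that
$$\operatorname{div}(f[V_i,V_j])=\operatorname{div}\big(\operatorname{div}(fV_j)\,V_i-\operatorname{div}(fV_i)\,V_j\big).$$
Hence $\operatorname{div}U=\operatorname{div}\sum_{j\le m}F_j^1V_j$, where the $F_j^1$ have order $-2$ and vanish where $w<w_1$. Put $F_j^1=0$ for $j>m$. Because $q>3$, the functions $F_j=F_j^0+MF_j^1$ have the required properties for a large constant $M$. ∎

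Note that $|F_j|\le C\omega\|z\|^{-4}$ on $\Omega$. We extend $F_j$ by zero to a Lipschitz function on $\mathbb R^q$.

### 3.2 Control of the gain

The next result turns (7) and (8) into an inequality valid for every $b$.

**Proposition 2.** *There are $T\ge1$ and $\eta>0$ with the following property. Let $b\in\mathbb R^q$. Let $\gamma_j$ be $C^1$ vector fields and $\tau_j$ measurable functions on $T\Omega$ such that*
$$\|\gamma_j(\beta)-\Gamma_j(\beta)\|+\|\beta\|\,\|D\gamma_j(\beta)-D\Gamma_j(\beta)\|\le\eta,\qquad|\tau_j(\beta)|\le\eta\,\frac{1+\|b-\beta\|}{\|\beta\|}.\tag{9}$$
*Then*
$$G:=\sum_{j=1}^q\int_{T\Omega}F_j(\beta/T)\,H\big(\gamma_j(\beta)\cdot(b-\beta)+\tau_j(\beta)\big)\,\varphi(b-\beta)\,d\beta>0.$$

*Proof.* Otherwise there is a sequence of data $(T,\eta,b,\gamma_j,\tau_j)$ with $T\to\infty$, $\eta\to0$ and $G\le0$. All limits below are along this sequence. Let $\ell$ be the signed distance from $b$ to $\partial(T\Omega)$, positive outside. Passing to a subsequence, assume that $\ell$ converges in $[-\infty,+\infty]$. We shall repeatedly use
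$$\|\beta'\|/\|\beta\|\le1+\|\beta'-\beta\|\qquad(\beta\in T\Omega,\ \beta'\in\mathbb R^q).\tag{10}$$

*Case 1: $\ell\to-\infty$.* Put $z=b/T$ and $\Lambda=T\|z\|^3=\|b\|^3/T^2$. Since $|F_j(\beta/T)|\le CT^2\|\beta\|^{-2}$ and $H$ is Lipschitz, (9) and (10) show that deleting the $\tau_j$ changes $\Lambda G$ by $O(\eta)$. The function
$$\Theta(\beta,y)=\sum_jF_j(\beta/T)\,H(\gamma_j(\beta)\cdot y),$$
taken to be zero for $\beta\notin T\Omega$, is odd in $y$. Therefore
$$\Lambda G=\int\Lambda\,[\Theta(b-y,y)-\Theta(b,y)]\,\varphi(y)\,dy+o(1).$$
The function $\Theta$ is Lipschitz in $\beta$, with $\|\nabla_\beta\Theta\|\le C(1+\|y\|)T^2\|\beta\|^{-3}$ on $T\Omega$. By (10), the integrand is dominated by $C(1+\|y\|)^5\varphi(y)$.

Let $\Theta^0$ be defined like $\Theta$, with $\Gamma_j$ in place of $\gamma_j$. For fixed $y$, the segment $[b-y,b]$ eventually lies in $T\Omega$. By (9) and the bounds on the second derivatives of $F_j$ and $\Gamma_j$,
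$$\Lambda[\Theta(b-y,y)-\Theta(b,y)]=-\Lambda\,y\cdot\nabla_\beta\Theta^0(b,y)+o(1).$$
Dominated convergence, (5) and (7) now give
$$\Lambda G=-\sqrt{2/\pi}\,\|z\|^3\operatorname{div}\Big(\sum F_jV_j\Big)(z)+o(1)\ge c+o(1),$$
a contradiction.

In the other two cases, let $Tz$ be a point of $\partial(T\Omega)$ nearest to $b$, and let $\hat N=N(z)/\|N(z)\|$. Thus $b=Tz+\ell\hat N$. Passing to a subsequence, assume that $z/\|z\|$ and the $\chi_j(z)$ converge. In limiting expressions, $N,\hat N,\Gamma_j,V_j,\chi_j$ stand for the limits of their values at $z$. These limits satisfy (6).

*Case 2: $\ell\to\ell_0\in\mathbb R$.* Put $\Lambda=T\|z\|^3$. By (8), for fixed $y$,
$$\Lambda F_j((b-y)/T)\to2\|N\|\,(\hat N\cdot y-\ell_0)_+\,\chi_j\,V_j\cdot N.$$
By $F_j(z)=0$, the gradient bound and (10), the left-hand side is $O((1+\|y\|)^4)$. Hence
$$\Lambda G\to2\|N\|\sum_j\chi_j\,(V_j\cdot N)\;\mathrm E\big[(\hat N\cdot Y-\ell_0)_+\,H(\Gamma_j\cdot Y)\big].$$
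Integrate out the component of $Y$ orthogonal to $\hat N$. The expectation becomes $\mathrm E[(Y_1-\ell_0)_+H(\lambda_jY_1)]$, where $\lambda_j$ is a positive multiple of $V_j\cdot N$. It has the strict sign of $\lambda_j$, because $(t-\ell_0)_+-(-t-\ell_0)_+$ is nonnegative for $t>0$ and positive for large $t$. Every term of the sum is thus nonnegative, and one is positive by (6). This is a contradiction.

*Case 3: $\ell\to+\infty$.* Let $h$ be a random vector with density proportional to
$$(\omega\mathbf 1_\Omega)(z+h/T)\;\varphi(\ell\hat N-h).$$
Consider a ray $h=te$, with $\|e\|=1$, that meets the support. Convexity of $\Omega$ gives $\hat N\cdot e\le0$. Since $\sqrt\omega$ is concave and $\omega(z)=0$, the function $t^{-2}(\omega\mathbf 1_\Omega)(z+te/T)$ is nonincreasing. The density of $\|h\|$ given its direction is therefore $t^{q+1}e^{-t^2/2}$ times a nonincreasing function. It follows that all moments of $\|h\|$ are bounded along the sequence.

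Now $G$ is a positive multiple of
$$\mathrm E\sum_j\|z\|^4\,\frac{F_j}{\omega}(z+h/T)\;H\big(\gamma_j\cdot(\ell\hat N-h)+\tau_j\big),\tag{11}$$
where $\gamma_j$ and $\tau_j$ are evaluated at $Tz+h$. By (10), the factor in front of $H$ is $O((1+\|h\|)^4)$, so it is uniformly integrable. Uniformly for bounded $h$, this factor tends to $\chi_jV_j\cdot N$ by (8), and the argument of $H$ is $\ell(\Gamma_j\cdot\hat N+o(1))$. Thus (11) tends to $\sum_j\chi_j|V_j\cdot N|>0$, again a contradiction. ∎

### 3.3 A dominating estimator

**Theorem 3.** *Assume that $\mu$ has a positive continuous density on $\mathbb X$, that $q\ge4$, and that $n>q$ if $d=1$. There is a nonrandomized estimator $A$ such that*
$$R(b,A)<R(b,A_u(\xi_n))\qquad\text{for every }b\in\mathbb R^q.$$

*Proof.* Fix $T$ and $\eta$ as in Proposition 2. We shall choose a small $\alpha>0$, and then a small $\varepsilon>0$. Identify each $e_j^\perp$ isometrically with $\mathbb R^{d-1}$.

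Let $j\le m$, $\beta\in T\Omega$, $\|W\|\le\alpha$, and $\zeta\in e_j^\perp$ with $\|\zeta\|\le\alpha$. For small $\alpha$, the derivative of $\xi_n$ along $B_j\cap(a_j+\zeta+\mathbb Re_j)$ lies between $c\|\beta\|$ and $C\|\beta\|$. Moreover, $\xi_n$ has a unique zero $a_j(\beta,W,\zeta)$ on this segment, bounded away from its ends.

By the implicit function theorem, this zero is a smooth function of $(\beta/\|\beta\|,W/\|\beta\|,\zeta)$. It equals $a_j(\beta)$ when $W=0$ and $\zeta=0$. Hence, for small $\alpha$, the field
$$\gamma_j(\beta):=(g/s)(a_j(\beta,W,\zeta))$$
satisfies (9) for all such $W$ and $\zeta$.

Let $S_j$ be the segment that starts at this zero, has direction $-\operatorname{sgn}(F_j(\beta/T))e_j$, and along which the density of $\mu$ integrates to $\varepsilon|F_j(\beta/T)|$. We define $A$ by modifying $A_0$ on these segments, for all $j\le m$ and $\|\zeta\|\le\alpha$:

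- if $F_j(\beta/T)>0$, then $\xi_n<0$ inside $S_j$, and we add $S_j$;
- if $F_j(\beta/T)<0$, then $\xi_n>0$ inside $S_j$, and we remove $S_j$.

Nothing is changed in the $B_j$ when $\beta\notin T\Omega$ or $\|W\|>\alpha$.

The length of $S_j$ is at most $C\varepsilon T^2\|\beta\|^{-2}$, so $S_j\subset B_j$ for small $\varepsilon$. On $S_j$,
$$\Big|\frac{\xi_n+g\cdot(b-\beta)}{s}-\gamma_j(\beta)\cdot(b-\beta)\Big|\le C\varepsilon T^2\,\frac{1+\|b-\beta\|}{\|\beta\|}.$$
Take $C\varepsilon T^2\le\eta$. Since $H$ is continuous and increasing, the integral along $S_j$ in (2) can be written as
$$\varepsilon F_j(\beta/T)\,H\big(\gamma_j(\beta)\cdot(b-\beta)+\tau_j(\beta)\big),$$
with $\tau_j$ measurable and satisfying (9).

If $d=1$, we still have to produce the term $j=q$. The function $F_q(\beta/T)$ vanishes outside some ball $\|\beta\|\le L'$. Choose a small interval $O$ around $a_q$, disjoint from the $B_j$, on which $s$ and $\operatorname{var}r$ are bounded below and $\|g/s-\Gamma_q\|\le\eta/L'$. The density $f_{x,\beta}$ of $\xi_n(x)$ given $\beta$ is bounded below on $[-1,1]$, uniformly for $x\in O$ and $\|\beta\|\le L'$. For small $\varepsilon$, the equation
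$$\int_{t(x,\beta)}^0f_{x,\beta}=\varepsilon\,\frac{\mathsf P\{\|W\|\le\alpha\}}{\mu(O)}\,F_q(\beta/T)$$
therefore defines $t(x,\beta)=O(\varepsilon)$. On $O$, let $A=\{x:\xi_n(x)\ge t(x,\beta)\}$, for all values of $W$. Given $\beta$, the contribution of $O$ to (2) is then
$$\varepsilon\,\mathsf P\{\|W\|\le\alpha\}\,F_q(\beta/T)\,H\big(\Gamma_q\cdot(b-\beta)+\tau_q(\beta)\big).$$
Here $|\tau_q|\le C\varepsilon+\eta\|b-\beta\|/L'$, and we may take $\tau_q=0$ where $F_q(\beta/T)=0$. So (9) holds with $\gamma_q=\Gamma_q$, for small $\varepsilon$.

None of these choices depends on $b$. By Fubini's theorem, (2) becomes
$$R(b,A_0)-R(b,A)=\varepsilon\,\mathrm E_W\Big[\mathbf 1_{\|W\|\le\alpha}\int_{\|\zeta\|\le\alpha}G_{b,W,\zeta}\,d\zeta\Big],$$
with no integral over $\zeta$ if $d=1$. Each $G_{b,W,\zeta}$ has the form considered in Proposition 2, and is therefore positive. ∎

The constants $T$ and $\eta$ come from a compactness argument, so the proof gives no numerical value for the gain.

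## 4 Examples

Let $\mathbb X$ be bounded, let $\mu$ be uniform, and let $n>q$. By Theorems 1 and 3, $A_u(\xi_n)$ is admissible in exactly three situations: a constant mean, a linear mean with $d\le2$, and a quadratic mean with $d=1$. Neither the regularity $\nu$ nor the position of the design points matters.

*A linear mean in the plane* ($q=3$). For an estimator $\tilde\beta$ of $b$, the predictor $\xi_n+g\cdot(\tilde\beta-\beta)$ has integrated squared error
$$\int s^2d\mu+\mathrm E_b(\tilde\beta-b)^{\mathsf T}\Sigma(\tilde\beta-b),\qquad\Sigma=\int gg^{\mathsf T}d\mu.$$
The matrix $\Sigma$ is positive definite by Lemma 5 below, so $\xi_n$ is inadmissible for this error (Berger, 1976). Yet each of its excursion sets is admissible.

*A linear mean in space* ($q=4$). The set $A_u(\xi_n)$ is inadmissible, whereas the volume estimator $\widehat{\mathcal P}$ is admissible by Proposition 1. The set becomes admissible again if $\mu$ is replaced by a Monte Carlo sample of any size. We have not determined the critical dimension for $\widehat{\mathcal P}$.

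*No spatial correlation.* Theorem 3 does not follow from counting parameters alone. Replace $k$ by a covariance such that $k_x=0$ for $\mu$-almost every $x$. Then $g=p$ and $r=0$. For $\Pi(b)=e^{-\varepsilon\|b\|^2}$, the quantity $M_x$ has the sign of $\beta\cdot p(x)=\xi_n(x)$, so $\Delta_x(\Pi)=0$. By Lemma 1, $A_0$ is then admissible for every $q$.

## 5 Appendix: Translates of a Matérn covariance

This section proves the nondegeneracy properties used above. With $\lambda=\nu-d/2$, the covariance is proportional to $\|h\|^\lambda\mathrm K_\lambda(\|h\|)$, where $\mathrm K_\lambda$ is the modified Bessel function. For $d\ge2$, call a line *generic* if it avoids the $x_i$ and the functions $\|x-x_i\|^2$ have distinct restrictions to it. Generic lines are dense among all lines.

**Lemma 5.** *Let $P_0,\dots,P_n$ be polynomials, and consider the identity*
$$P_0(x)=\sum_{i=1}^nP_i(x)\,k(x-x_i).\tag{12}$$

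*(i) If $d\ge2$ and (12) holds on a segment of a generic line, all the $P_i$ vanish on that line.*

*(ii) If $d=1$ and (12) holds on $\mathbb X$, all the $P_i$ are zero.*

*(iii) If (12) holds on a ball contained in $\mathbb X^\circ$, then $P_0=0$.*

*Proof.* As a function of $v=\|h\|^2$, the covariance has the form $f_1(v)+v^\lambda f_2(v)$ if $\lambda$ is not an integer, and $f_1(v)+v^\lambda\log(v)f_2(v)$ otherwise. The functions $f_1,f_2$ are entire, and $f_2(0)\ne0$.

(i) Along the line, $\|x-x_i\|^2=(t-t_i)^2+d_i^2$, and the points $t_i+\mathrm id_i$ of the upper half-plane are distinct. Continue (12) analytically along a path avoiding these points, and then once around the $i$th of them. Only the $i$th term changes, by $P_i$ times a nonzero function. Hence $P_i$ vanishes on the line, and then so does $P_0$.

(ii) By (12), $P_i\,k(\cdot-x_i)$ is analytic near $x_i$. If $P_i\ne0$, the bounded function $k$ would be analytic near $0$, which is false.

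(iii) For $d\ge2$, apply (i) to the generic lines that meet the ball. For $d=1$, the identity extends to the vertical line $x_0+\mathrm it$ through the center of the interval. Hankel's asymptotic expansion of $\mathrm K_\lambda$ gives, as $t\to+\infty$,
$$P_0(x_0+\mathrm it)=e^{\mathrm it}f_+(t)+e^{-\mathrm it}f_-(t)+o(1),$$
where $f_\pm$ are finite linear combinations of real powers of $t$. If $P_0\ne0$, divide by the largest power of $t$ present. We obtain $c_0+c_+e^{\mathrm it}+c_-e^{-\mathrm it}\to0$ with coefficients not all zero, which is impossible. ∎

In particular, for $v\ne0$ the function $v\cdot g$ does not vanish identically on any ball.

**Lemma 6.** *Let $D(y_1,\dots,y_j;v_1,\dots,v_j)$ be polynomial in the $y_i\in\mathbb R^d$ and multilinear in the $v_i\in\mathbb R^q$. If $D(y;p(y_1),\dots,p(y_j))$ is not the zero polynomial, then $D(y;g(y_1),\dots,g(y_j))\ne0$ almost everywhere on $(\mathbb X^\circ)^j$.*

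*Proof.* Fix a product of balls in $\mathbb X^\circ$. By Lemma 5(iii), on each ball the polynomials and the functions $\sum_iP_ik(\cdot-x_i)$ form a direct sum. The function under study belongs to the tensor product of these sums. Its purely polynomial component is $D(y;p(y_1),\dots,p(y_j))$, so it is not identically zero. Being analytic, it is nonzero almost everywhere. ∎

In Theorem 2, this polynomial component is the Gram determinant of at most $q$ vectors $p(y_j)$, which is not the zero polynomial.

*Proof of Lemma 3.* First let $d\ge2$, and take a segment of a generic line in $\mathbb X^\circ$. If $v\cdot g$ vanishes on it, Lemma 5(i) gives $K^{-1}P^{\mathsf T}v=0$, so $v=0$ by unisolvence. The segment therefore contains points $a_1,\dots,a_q$ whose images under $g$ form a basis. Since $q\ge4$ implies $l\ge1$, we can take for $\theta\cdot p$ a nonzero affine function vanishing on the line. This proves (a). Properties (b) and (c) follow because $m=q$.

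Now let $d=1$, so that $m=l\ge3$. Given distinct $a_1,\dots,a_l\in\mathbb X^\circ$, define $\theta$ by
$$\theta\cdot p(x)=f(x):=\prod_{j=1}^l(x-a_j).$$
Normalizing $\theta$, or multiplying the fields by positive functions, does not affect (a)–(c). We may therefore work with this $\theta$ and with $V_j(z)=g(a_j(z))$. Put $D(v)=\det[v,g(a_1),\dots,g(a_l)]$.

The vectors $p(a_j)$ are independent and orthogonal to $\theta$, so $\det[\theta,p(a_1),\dots,p(a_l)]\ne0$. By Lemma 6, $D(\theta)\ne0$ for almost every choice of the $a_j$, and this gives (b).

Differentiating $z\cdot p(a_j(z))=0$, we find at $z=\theta$
$$[V_1,V_2]=\frac{p(a_1)\cdot g(a_2)}{f'(a_1)}\,g'(a_1)-\frac{p(a_2)\cdot g(a_1)}{f'(a_2)}\,g'(a_2).$$
Suppose that $D([V_1,V_2])=0$ for every choice of the $a_j$. The curve $g$ does not lie in a proper subspace on any interval. We can thus fix, one after the other, distinct points $a_1,a_2,a_4,\dots,a_l$ such that $p(a_1)\cdot g(a_2)\ne0$ and the $q-1$ vectors
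$$g'(a_1),\ g(a_1),\ g(a_2),\ g(a_4),\dots,\ g(a_l)$$
are independent. Let $a_3=x$ vary. After clearing denominators, the identity $D([V_1,V_2])=0$ reads
$$(x-a_2)\,v_1\cdot g(x)+(x-a_1)\,v_2\cdot g(x)=0,$$
for fixed vectors $v_1\ne0$ and $v_2$. By continuity it holds on all of $\mathbb X$. Lemma 5(ii) then gives
$$(x-a_2)K^{-1}P^{\mathsf T}v_1+(x-a_1)K^{-1}P^{\mathsf T}v_2\equiv0.$$
Taking $x=a_1$ yields $v_1=0$, a contradiction. Hence $D([V_1,V_2])\ne0$ on a nonempty open set of choices, and (b) and (c) can be met together.

Finally, $n>q$ implies that $W$ is not almost surely zero. Since $r(x_i)=W_i$, the continuous function $\operatorname{var}r$ is positive on some interval of $\mathbb X^\circ$. Choose $a_q$ in this interval with $g(a_q)\notin\operatorname{span}(g(a_1),\dots,g(a_l))$. This gives (a). ∎
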